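# Learning RUMs: A Single Component Is Already Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of learning a Random Utility Model (RUM) whose noise distribution is unknown. Spectral clustering reduces a well-separated mixture of such models to its components, but whether one generic component can be learned efficiently has remained unclear. We show that it cannot, under the subexponential hardness of learning parity with noise. For $n$ items, $\tilde O(n^3)$ complete rankings suffice information-theoretically. Yet every learner that uses polynomially many rankings needs time $\exp(n^{\Omega(1/\log\log n)})$, and no number of rankings permits quasi-polynomial time. This holds even if the utilities are known and the noise is i.i.d. across items and within total variation distance $n^{-1/4}$ of the standard Gaussian. Analogous bounds hold unconditionally for statistical query algorithms. Under a lattice assumption, we also construct RUMs that are nearly singular to a Gaussian RUM but that no quasi-polynomial-time test can tell apart from it. The proofs rest on a contour deformation argument, which shows that independent utilities can produce almost the same rankings as utilities tied together by a long parity constraint.

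## 1 INTRODUCTION

In the Random Utility Model (RUM) of Thurstone (1927), each of $n$ items receives a score $Z_a=u_a+\varepsilon_a$, where $u_a$ is its utility and the noise variables $\varepsilon_a$ are independent. One observes only the order of the scores. Gumbel noise gives the Multinomial Logit (MNL) model, and Gaussian noise gives Thurstone's own model. Since the noise is never observed, one would like to learn the model without having to guess its distribution.

Shah and Song (2018) pursued this goal for heterogeneous mixtures, in which every component may have a different, unspecified noise law. They showed that PCA clusters the data when the components have well-separated pairwise marginals. What remains is a collection of single-component problems, for which they suggest imposing a model. They end by asking for methods that learn such semiparametric mixtures under weaker separation.

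This leaves two basic questions. Can a generic RUM be learned efficiently at all? And can rankings be assigned efficiently to components whenever the components are statistically far apart? We give negative answers to both.

### 1.1 Our Contributions

Our main result is that learning **one** RUM from **complete** rankings is computationally hard. Assume that learning parity with noise (LPN) is subexponentially hard. Then an algorithm that uses $N$ rankings to estimate their distribution to constant total variation error needs time

$$\exp\big(n^{\Omega(1/\log\log(nN))}\big);$$

see Theorem 1. The estimate need not be a RUM. The utilities are known, and the only unknown is a single density on the real line, shared by all items. The same bound applies to deciding which of two nearly disjoint RUMs produced a ranking, even with labelled examples from both. Theorem 2 is an unconditional counterpart for statistical queries.

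The obstacle is computational, and it comes from the noise. Every mixture of $k$ RUMs can be learned from $\tilde O(kn^3)$ rankings (Proposition 1). A RUM with unknown utilities and arbitrary *known* noise can be learned in polynomial time (Proposition 2). Checking a parametric assumption is hard as well: Theorem 3 gives RUMs at distance $1-o(1)$ from a Gaussian RUM that are computationally indistinguishable from it.

The difficulty in proving such results is that a RUM has no obvious place to hide a parity. Its scores are independent, and so are the rankings of disjoint sets of items. We obtain hidden variables from the act of ranking itself. A large set of exchangeable items serves as a ruler against which the other scores are measured, and nearby scores are measured with nearly the same error. We place the other items along a Cantor set. Each node of the associated binary tree then carries its own measurement error, which acts as a hidden uniform phase. These phases mask a string of bits and leave only its parity visible.

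### 1.2 Related Work

**RUM and RUM Learning.** Efficient estimators are available for specified noise families (Negahban et al., 2012; Azari Soufiani et al., 2014) and for nondegenerate MNL mixtures (Oh and Shah, 2014). With unspecified noise, Yan and Yoo (2019) estimate utility coefficients, and Alovisetti et al. (2026) recover the order of the utilities under log-concavity. These two works do not aim to learn the distribution of rankings.

**Lower Bounds for Ranking.** The lower bounds of Liu and Moitra (2018) for Mallows mixtures become superpolynomial only as the number of components grows. Carpentier and Verzelen (2025) discuss computational gaps between estimation rates in permutation-based models. We know of no earlier superpolynomial lower bound for learning a single RUM with independent noise, or a bounded mixture of them, from complete rankings.

**Hardness of Density Estimation.** Encoding a noisy parity in a hidden chain is due to Kearns et al. (1994); see also Mossel and Roch (2006). Oscillating perturbations of a Gaussian underlie the lower bounds for Gaussian mixtures of Diakonikolas et al. (2017), Bruna et al. (2021) and Gupte et al. (2022). Like the last of these, we sample a Gaussian conditionally on its phase. Those models come with a hidden state or a hidden direction. Our task is to create one from independent scalars.

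**Other Tools.** That random index shifts erase high frequencies is familiar from trace reconstruction (De et al., 2017; Nazarov and Peres, 2017). Lemma 1 is an instance of the homotopy invariance of iterated integrals (Chen, 1977). We reveal twice a phase in order to correct small shifts without revealing a bit, as in the codes of Gottesman et al. (2001). The passage to i.i.d. noise uses a Sidon set in the manner of Erdős and Turán (1941).

## 2 MODEL AND PROBLEM

**Generative Model.** Let $S_n$ be the set of rankings of $n$ items, and let $d_{TV}$ denote total variation distance.

**Definition 1 (Random Utility Model).** A RUM is the law on $S_n$ of the decreasing order of $Z_a=u_a+\varepsilon_a$, $a\in[n]$, where the $\varepsilon_a$ are independent and have densities. It is *near-Gaussian* if the $\varepsilon_a$ are i.i.d. and their common law is within total variation distance $n^{-1/4}$ of $\mathcal N(0,1)$.

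**Model for Observations.** The learner receives independent complete rankings. Our lower bounds therefore also apply to choices, top lists and the randomly revealed comparisons of Shah and Song (2018).

**Problem Statement.** We study two tasks.

- *Density estimation.* Given $N$ rankings from $P$, output a circuit that evaluates a probability mass function $\hat P$. We require $d_{TV}(P,\hat P)\le0.1$ with probability at least $0.9$.
- *Classification.* Let $d_{TV}(P_0,P_1)\ge0.97$. Given $N$ labelled rankings from each model, and one more ranking from $P_b$ for a uniform bit $b$, guess $b$ with probability at least $0.51$.

The running time $T$ includes reading the data, so $T\ge nN$.

**Hardness Assumptions.** In both assumptions below, $s$ is drawn once, uniformly from $\{0,1\}^m$. The samples are independent pairs $(r,\langle r,s\rangle+E)$. We call them *subexponentially pseudorandom* if, for some $\alpha\in(0,1)$ and all large $m$, no randomized circuit of size $2^{m^\alpha}$ distinguishes them from uniform pairs with advantage $10^{-3}$. Write $\mathbb T=\mathbb R/\mathbb Z$.

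**Assumption 1 (LPN).** The samples are subexponentially pseudorandom when $r$ is uniform in $\mathbb F_2^m$ and $E\sim\mathrm{Bernoulli}(0.01)$.

**Assumption 2 (LWE).** The samples are subexponentially pseudorandom when $r$ is uniform in $\mathbb T^m$ and $E\sim\mathcal N(0,1/m)$, with arithmetic modulo $1$.

The best known algorithms for LPN take time $2^{O(m/\log m)}$ (Blum et al., 2003). Assumption 2 is the torus form of learning with errors (Regev, 2009) with a binary secret; see Brakerski et al. (2013) and Gupte et al. (2022) for the relation of such variants to worst-case lattice problems. It is used only in Theorem 3.

## 3 REDUCTION

**Parameters.** Fix integers $D\ge1$ and $\lambda\ge\max(D,\lambda_0)$, where $\lambda_0$ is a large absolute constant. The parity will have length $m$, and the simulation error will be $e^{-\lambda}$. Put

$$m=2^D,\qquad L=\lambda^2,\qquad R=\lambda^3,\qquad n_0=R^{8D+3},\qquad \sigma=R^{-3D-2},$$

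and let $d_h=R^{2h-2D-2}$ for $0\le h\le D+1$.

**Probes.** For each $j\in[m]$, group $j$ contains the items $(j,0)$ and $(j,1)$, and also $(j,2)$ if $j<m$. These $M=3m-1$ items are the *probes*, and $A$ is the set of probes. Write $j-1=\sum_{h=1}^Db_h2^{h-1}$ in binary and put $t_j=\frac12+\sum_hb_hd_h$. The *site* of probe $a=(j,i)$ is

$$I_a=[\,t_j+2id_0,\ t_j+(2i+1)d_0\,],$$

and $z_a$ is its midpoint.

**Links.** Link $j\in[m-1]$ joins groups $j$ and $j+1$. Its *level* $h(j)\in[D]$ is defined by requiring that $2^{h(j)-1}$ be the largest power of $2$ dividing $j$. Let $v_j\in\mathbb Z^A$ have entries

- $+1$ at $(j,0)$ and $(j,1)$,
- $-1$ at $(j+1,0)$ and $(j+1,1)$,
- $2$ at $(j,2)$, and $0$ elsewhere.

Define the frequencies and the *phases* by

$$\theta_j=R^{5D+2-h(j)},\qquad \omega=\sum_{j=1}^{m-1}\theta_jv_j,\qquad X_a=\omega_a(Z_a-z_a)\bmod 1\quad(a\in A).$$

**Ruler.** The remaining items have i.i.d. scores. The *flat ruler* has $n_0^2$ items, uniform on $[1-n_0,1]$. The *Gaussian ruler*, used only for Theorem 3, has $n_0$ items with law $\mathcal N(0,1)$.

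Under the reference law $\mathbb P_*$ all scores are independent, and $Z_a\sim\mathcal N(z_a,\sigma^2)$ for $a\in A$. Let $\mathcal K$ be the Markov kernel that takes $x\in\mathbb T^A$, draws the scores from $\mathbb P_*(\,\cdot\mid X=x)$, and outputs their ranking. This conditioning makes $Z_a$ a discrete Gaussian on $z_a+(x_a+\mathbb Z)/\omega_a$. If $\Psi$ is a product density on $\mathbb T^A$, then the resulting ranking law $\mathcal K\Psi$ is a RUM.

Let $g$ be the probability density on $\mathbb T$ proportional to $\cos^{2L}(\pi x)$.

> **Algorithm 1: Encoding Bits as a Ranking**
>
> **Input:** $c\in\{0,1\}^{[m]\times\{0,1\}}$, extended by $c_{j,2}=0$.
>
> 1. Independently draw $y_1,\dots,y_{m-1}$ uniformly from $\mathbb T$, and $w_a\sim g$ for $a\in A$.
> 2. Set $x=\frac12c+w+\sum_jy_jv_j\in\mathbb T^A$.
> 3. Output a ranking drawn from $\mathcal K(x)$.

The scores in Algorithm 1 are strongly dependent. We will show that when $c$ is uniform subject to a noisy parity constraint, their ranking nevertheless has almost exactly the law of a RUM.

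## 4 MAIN RESULTS

### 4.1 Theorem Statement

**Theorem 1.** *Under Assumption 1, there is $c_0>0$ such that the following holds for all large $n$ and all $N$. Every algorithm that solves density estimation, or classification, for near-Gaussian RUMs on $n$ items with $N$ rankings per model has running time*

$$T\ \ge\ \exp\big(n^{c_0/\log\log(nN)}\big).$$

*This is so even if the algorithm is given the utility vector and, in classification, the two models share it.*

A *statistical query* of tolerance $\tau\in(0,1]$ submits a function $\varphi:S_n\to[-1,1]$ and receives any number within $\tau$ of $\mathbb E_P\varphi$ (Kearns, 1998; Feldman et al., 2017). The usual moment, spectral and EM methods can be expressed through such queries.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that the following holds for all large $n$. Suppose that an algorithm, given the utilities of any near-Gaussian RUM $P$, makes $q\ge1$ statistical queries of tolerance $\tau$. Suppose that with probability at least $0.9$ it outputs a distribution, in any representation, within total variation distance $0.1$ of $P$. Then*

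$$q/\tau^2\ \ge\ \exp\big(n^{c_0/\log\log(n/\tau)}\big).$$

### 4.2 Simplification for Interpretation

**Time versus Samples.** Additional data do not make either task tractable.

**Corollary 1.** *In Theorem 1, if $N\le\exp((\log n)^{O(1)})$, then $T\ge\exp(n^{\Omega(1/\log\log n)})$. For every $N$,*

$$T\ \ge\ \exp\big(\exp\sqrt{c_0\log n}\,\big).$$

*The last bound also holds for $q/\tau^2$ in Theorem 2. It exceeds $\exp((\log n)^C)$ for every fixed $C$ and all large $n$.*

**The Source of Hardness.** Two elementary facts put these bounds in context.

**Proposition 1.** *Every mixture of $k$ RUMs, with arbitrary noise densities for each item and component, can be learned to total variation error $\delta$, with probability at least $0.9$, from $O(kn^3\delta^{-3}\log(nk/\delta))$ rankings.*

**Proposition 2.** *Suppose that the noise laws of a RUM are known, in the sense that an oracle returns the lower and upper quantiles of each $\varepsilon_b-\varepsilon_a$. Then the RUM can be learned to total variation error $\delta$, with probability at least $0.9$, in time $\mathrm{poly}(n,1/\delta)$. The learner needs only $O(n^4\delta^{-2}\log n)$ independent comparisons of each pair.*

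Density estimation solves classification (Appendix C.2). Thus both tasks in Theorem 1 have polynomial sample complexity.

## 5 EXAMPLES

### 5.1 Two Components with Nearly the Same Marginals

**Description of the Setup.** Let $P_0,P_1$ be the models used to prove Theorem 1, with $N$ polynomial in $n$. They satisfy $d_{TV}(P_0,P_1)\ge0.97$. By Theorem 4(iii) in Appendix C, their marginals on any set of fewer than $m=n^{\Omega(1/\log\log n)}$ items are within distance $2/(nN)$.

**Implications.** The Euclidean gap between their vectors of pairwise marginals is at most $2/N$, so there is no conflict with the guarantee of Shah and Song (2018). Theorem 1 shows that such a gap condition cannot be replaced by separation in total variation, even if the training data arrive correctly clustered.

### 5.2 RUM with Gaussian Noise

**Description of the Setup.** Let $P_*$ be the ranking law under $\mathbb P_*$ with the Gaussian ruler. It is an explicit RUM with Gaussian noise and two distinct variances.

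**Theorem 3.** *Under Assumption 2, there is $c_0>0$ such that, for infinitely many $n$, there is a finite family of RUMs $\{P_s\}$ on the $n$ items of $P_*$ with the following properties.*

1. *$d_{TV}(P_s,P_*)=1-o(1)$, uniformly in $s$.*
2. *No algorithm running in time $\exp(\exp(c_0\sqrt{\log n}))$ distinguishes, with advantage $0.01$, samples of $P_*$ from samples of $P_s$ for a uniformly chosen $s$.*

**Implications.** Data from a generic RUM can be nearly singular to a Gaussian model while no efficient goodness-of-fit test detects the mismatch.

## 6 DISCUSSION

We showed that independence of the noise does not make a RUM efficiently learnable. An efficient method for heterogeneous mixtures must restrict the noise laws, or aim for less than the distribution of rankings. Three questions remain.

**Shape Constraints.** Our noise densities depend on $n$ and contain a rare, distant, oscillating part. The results are worst-case statements and say nothing about unknown log-concave noise.

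**The Exact Complexity.** We do not prove a matching upper bound. Our construction spends a factor $\lambda^{O(1)}$ in the number of items each time it doubles the length of the parity. We do not know whether every RUM can be learned in time $\exp(n^{o(1)})$.

**Learning to Sample.** Theorem 2 covers learners that output only a sampler. Theorem 1 requires that the hypothesis can be evaluated, as is usual in reductions from noisy parity.

## References

- D. Alovisetti, M. Mussi, A. M. Metelli (2026). Learning a ranking from human feedback in log-concave random utility models. arXiv:2610.07973.
- H. Azari Soufiani, D. Parkes, L. Xia (2014). Computing parametric ranking models via rank-breaking. *ICML*.
- A. Blum, A. Kalai, H. Wasserman (2003). Noise-tolerant learning, the parity problem, and the statistical query model. *J. ACM*.
- Z. Brakerski, A. Langlois, C. Peikert, O. Regev, D. Stehlé (2013). Classical hardness of learning with errors. *STOC*.
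- J. Bruna, O. Regev, M. J. Song, Y. Tang (2021). Continuous LWE. *STOC*.
- A. Carpentier, N. Verzelen (2025). Statistical and computational challenges in ranking. arXiv:2512.21111.
- K.-T. Chen (1977). Iterated path integrals. *Bull. AMS*.
- A. De, R. O'Donnell, R. Servedio (2017). Optimal mean-based algorithms for trace reconstruction. *STOC*.
- L. Devroye, G. Lugosi (2001). *Combinatorial Methods in Density Estimation*. Springer.
- I. Diakonikolas, D. Kane, A. Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.
- P. Erdős, P. Turán (1941). On a problem of Sidon in additive number theory, and on some related problems. *J. London Math. Soc.*
- V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao (2017). Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM*.
- D. Gottesman, A. Kitaev, J. Preskill (2001). Encoding a qubit in an oscillator. *Phys. Rev. A*.
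- A. Gupte, N. Vafa, V. Vaikuntanathan (2022). Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. *FOCS*.
- M. Kearns (1998). Efficient noise-tolerant learning from statistical queries. *J. ACM*.
- M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, L. Sellie (1994). On the learnability of discrete distributions. *STOC*.
- A. Liu, A. Moitra (2018). Efficiently learning mixtures of Mallows models. *FOCS*.
- E. Mossel, S. Roch (2006). Learning nonsingular phylogenies and hidden Markov models. *Ann. Appl. Probab.*
- F. Nazarov, Y. Peres (2017). Trace reconstruction with $\exp(O(n^{1/3}))$ samples. *STOC*.
- S. Negahban, S. Oh, D. Shah (2012). Iterative ranking from pair-wise comparisons. *NIPS*.
- S. Oh, D. Shah (2014). Learning mixed multinomial logit model from ordinal data. *NIPS*.
- O. Regev (2009). On lattices, learning with errors, random linear codes, and cryptography. *J. ACM*.
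- D. Shah, D. Song (2018). Learning RUMs: Reducing mixture to single component via PCA. arXiv:1812.11917.
- L. L. Thurstone (1927). A law of comparative judgment. *Psychological Review*.
- J. Yan, H. I. Yoo (2019). Semiparametric estimation of the random utility model with rank-ordered choice data. *J. Econometrics*.

## Appendix A: Notation

*Generic.* We write $\mathrm e(t)=e^{2\pi\mathrm it}$. The letter $C$ and the $O(\cdot)$ notation denote absolute constants. The norm $\|\cdot\|_1$ refers to uniform probability measure on $\mathbb T^A$ and to counting measure on $S_n$. We extend $\mathcal K$ linearly to complex functions, and it is a contraction in these norms. Inequalities use $\lambda\ge\lambda_0$ and $M\le3\cdot2^D\le3\cdot2^\lambda$ without comment.

*Blocks.* For a link $j$ of level $h$, its *block* $B_j$ consists of the probes in the groups $j'$ with $j-2^{h-1}<j'\le j+2^{h-1}$. These are exactly the groups sharing certain digits $b_{h+1},\dots,b_D$. The vector $v_j$ is supported in $B_j$.

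Let $H_j$ be the convex hull of the sites of $B_j$. Since $5d_0+d_1+\dots+d_h\le2d_h$,

$$|H_j|\le2d_h,\qquad \operatorname{dist}(H_j,I_a)\ge d_{h+1}/2\quad(a\notin B_j).\tag{1}$$

Indeed, if $h'>h$ is the highest digit where the group of $a$ differs from the block, the distance is at least $d_{h'}-2d_{h'-1}$. All sites lie in $[\frac12,\frac12+2R^{-2}]$.

*Phases under $\mathbb P_*$.* Consecutive links have different levels, so

$$R^D/\sigma\ \le\ |\omega_a|\ \le\ 2R^{5D+1}.$$

The density of $X_a$ is $\rho_a(x)=\sum_{l\in\mathbb Z}e^{-2\pi^2l^2\omega_a^2\sigma^2}\mathrm e(lx)$. It is even and within $e^{-R^{2D}}$ of $1$. With $\rho=\prod_a\rho_a$, and using $d_0/\sigma=R^D$, we obtain

$$\|\rho-1\|_\infty\le e^{-3\lambda},\qquad \mathbb P_*(Z_a\notin I_a)\le2e^{-R^{2D}/8}.\tag{2}$$

Call a product probability density $\Psi=\prod_a\Psi_a$ *tame* if $\Psi_a\le2L+1$ for all $a$. In the RUM $\mathcal K\Psi$, the Gaussian density of probe $a$ is multiplied by $(\Psi_a/\rho_a)(X_a)$. For tame $\Psi$, (2) therefore gives

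$$\mathbb P(\text{some probe lies outside its site})\le e^{-3\lambda}.\tag{3}$$

## Appendix B: Technical Result: What a Ranking Reveals

We show that a ranking reveals the phase vector only modulo the directions $v_1,\dots,v_{m-1}$ (Lemma 2), and that it does reveal this much (Lemma 3). Both lemmas hold for either ruler.

### B.1 Deforming the Utility Axis

**Lemma 1.** *Let $F_1,\dots,F_n:\mathbb R\to\mathbb C$ be integrable, each agreeing on $[0,1]$ with an entire function. Let $\zeta:\mathbb R\to\mathbb R$ be continuous, piecewise linear and zero outside $(0,1)$. Put $\gamma(t)=t+\mathrm i\zeta(t)$. Define $\tilde F_a(t)=F_a(\gamma(t))\gamma'(t)$ on $[0,1]$, using the entire extension, and $\tilde F_a=F_a$ elsewhere. Then*

$$\int_{t_1<\dots<t_n}\prod_aF_a(t_a)\,dt=\int_{t_1<\dots<t_n}\prod_a\tilde F_a(t_a)\,dt.$$

*Proof.* Set $G_0=\tilde G_0=1$ and

$$G_a(t)=\int_{-\infty}^tF_aG_{a-1},\qquad \tilde G_a(t)=\int_{-\infty}^t\tilde F_a\tilde G_{a-1}.$$

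By induction, $G_a$ agrees on $[0,1]$ with an entire function whose derivative is $F_aG_{a-1}$. Suppose that $\tilde G_{a-1}=G_{a-1}\circ\gamma$ on $[0,1]$ and $\tilde G_{a-1}=G_{a-1}$ elsewhere. The chain rule, together with $\gamma(0)=0$ and $\gamma(1)=1$, gives the same identities for $a$. Take $a=n$ and let $t\to\infty$. ∎

### B.2 The Hidden Directions

Define $\mathcal A_j\Psi(x)=\int_{\mathbb T}\Psi(x-yv_j)\,dy$. This operator is an $L^1$ contraction that keeps exactly the Fourier modes $\xi\in\mathbb Z^A$ with $\langle\xi,v_j\rangle=0$. Let $\mathcal A=\prod_j\mathcal A_j$. If $X$ has density $\Psi$, then $\mathcal A\Psi$ is the density of $X+\sum_jy_jv_j$ for independent uniform $y_j$.

**Lemma 2.** *If $\Psi$ is a trigonometric polynomial on $\mathbb T^A$ of degree at most $L$ in each variable, then*

$$\|\mathcal K\Psi-\mathcal K\mathcal A\Psi\|_1\le e^{-2\lambda}\|\Psi\|_1.$$

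*Proof.* Normalize $\|\Psi\|_1=1$. For a function $\Phi$ on $\mathbb T^A$ and $\phi\in S_n$, put

$$(\mathcal R\Phi)(\phi)=\mathbb E_*\big[\Phi(X)\,\mathbf 1\{\text{the ranking is }\phi\}\big].$$

Then $\mathcal R\Phi=\mathcal K(\rho\Phi)$, so $\|\mathcal R\Phi-\mathcal K\Phi\|_1\le e^{-3\lambda}\|\Phi\|_1$ by (2). We bound $\|\mathcal R(\Psi-\mathcal A\Psi)\|_1$ in four steps.

**Step 1: One link at a time.** Apply the operators $\mathcal A_j$ in order of increasing level. Fix a link $j$ of level $h$, and let $\Phi$ be the function just before $\mathcal A_j$ is applied. Then

$$\Phi-\mathcal A_j\Phi=\sum_{0<|\kappa|\le6L}\Phi_\kappa,\qquad \Phi_\kappa(x)=\int_{\mathbb T}\Phi(x+yv_j)\,\mathrm e(-\kappa y)\,dy.$$

We have $\|\Phi_\kappa\|_1\le1$. Every mode $\xi$ of $\Phi_\kappa$ satisfies $\langle\xi,v_j\rangle=\kappa$, and $\langle\xi,v_{j'}\rangle=0$ for all links $j'$ of lower level. Consider the total frequency of such a mode on the block:

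$$\Omega(\xi)=\sum_{a\in B_j}\xi_a\omega_a=\sum_{j'}\theta_{j'}\sum_{a\in B_j}\xi_av_{j',a}.$$

The link $j$ contributes $\kappa\theta_j$. A link with $0<|j'-j|<2^{h-1}$ has lower level and is supported in $B_j$, so it contributes zero. The links $j\pm2^{h-1}$, when they exist, have higher level and contribute at most $6L\theta_j/R$ each in absolute value. No other link meets $B_j$. Since $12L/R\le\frac12$,

$$\operatorname{sign}(\kappa)\,\Omega(\xi)\ge\theta_j/2.\tag{4}$$

We treat $\kappa>0$. For $\kappa<0$, replace $\zeta$ by $-\zeta$ and $\Omega$ by $-\Omega$ below.

**Step 2: Lifting the block.** Let $\eta=\lambda/\theta_j$. Let $\zeta$ equal $\eta$ on $H_j$ and fall linearly to zero over a distance $d_{h+1}/4$ on each side. By (1), $\zeta$ vanishes on the sites outside $B_j$. It also vanishes outside $(0,1)$.

Let $f_a$ be the density of $Z_a$ under $\mathbb P_*$. Apply Lemma 1 to each ranking and each mode, with $F_a(t)=f_a(t)\,\mathrm e(\xi_a\omega_a(t-z_a))$ for probes and $F_a=f_a$ for ruler items. Sum over modes, take absolute values, and then sum over rankings. This gives

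$$\|\mathcal R\Phi_\kappa\|_1\le\mathbb E_*\Big[\,|\Phi^\dagger|\prod_{\text{all items }a}W_a\Big],$$

where $W_a=|f_a(\gamma(Z_a))\gamma'(Z_a)|/f_a(Z_a)$ and

$$\Phi^\dagger=\sum_\xi\hat\Phi_\kappa(\xi)\,\mathrm e(\langle\xi,X\rangle)\exp\Big(-2\pi\sum_{a\in A}\xi_a\omega_a\zeta(Z_a)\Big).$$

Note that $|\gamma'|\le e^{\zeta'^2/2}$ and $|\zeta'|\le4\eta/d_{h+1}\le\eta/\sigma\le\lambda R^{-D}$. For a probe, $|f_a(t+\mathrm i\zeta)|=f_a(t)e^{\zeta^2/2\sigma^2}$. Hence the product of the probe factors is at most $\exp(M\lambda^2R^{-2D})\le e^{1/\lambda}$, pointwise.

For a ruler item, $W_a\le e^{(\zeta^2+\zeta'^2)/2}\le1+\zeta^2+\zeta'^2$, evaluated at $Z_a$. The ruler scores are independent of each other and of the probes, and their densities sum to at most $n_0$ on $[0,1]$. So the product of their factors has expectation at most

$$\exp\Big(n_0\int_0^1(\zeta^2+\zeta'^2)\Big)\le\exp\big(9n_0\eta^2/d_{h+1}\big)=\exp(9\lambda^2/R)=e^{9/\lambda}.$$

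Since $\Phi^\dagger$ depends only on the probes,

$$\|\mathcal R\Phi_\kappa\|_1\le2\,\mathbb E_*|\Phi^\dagger|.\tag{5}$$

**Step 3: Decay on the lifted contour.** If every probe lies in its site, then $\Phi^\dagger=\Phi^\eta(X)$, where

$$\Phi^\eta(x)=\sum_\xi\hat\Phi_\kappa(\xi)\,e^{-2\pi\eta\Omega(\xi)}\,\mathrm e(\langle\xi,x\rangle).$$

Let $Y$ be Cauchy with scale $\eta$, so that $\mathbb E\,\mathrm e(tY)=e^{-2\pi\eta|t|}$. Let $\omega'$ equal $\omega$ on $B_j$ and zero elsewhere. By (4), comparison of Fourier coefficients gives

$$\Phi^\eta(x)=e^{-\pi\eta\theta_j}\,\mathbb E\big[\mathrm e(-Y\theta_j/2)\,\Phi_\kappa(x+Y\omega')\big].$$

Thus $\|\Phi^\eta\|_1\le e^{-\pi\lambda}$. As $\rho\le2$, this event contributes at most $2e^{-\pi\lambda}$ to $\mathbb E_*|\Phi^\dagger|$.

The complementary event has probability at most $2Me^{-R^{2D}/8}$. All Fourier coefficients of $\Phi_\kappa$ have modulus at most $1$, and $L\eta|\omega_a|\le2R^D$. Therefore

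$$|\Phi^\dagger|\le(2L+1)^Me^{4\pi MR^D}\le e^{CR^{2D-1}}$$

always. The complementary event contributes at most $e^{-\pi\lambda}$.

**Step 4: Concluding the proof.** By (5), $\|\mathcal R\Phi_\kappa\|_1\le6e^{-\pi\lambda}$. Summing over $\kappa$ and over the links, and returning from $\mathcal R$ to $\mathcal K$, we obtain

$$\|\mathcal K\Psi-\mathcal K\mathcal A\Psi\|_1\le72Lm\,e^{-\pi\lambda}+2e^{-3\lambda}\le e^{-2\lambda}.$$

The last step uses $m\le2^\lambda$ and $\pi-\log2>2$. ∎

### B.3 The Visible Directions

**Lemma 3.** *There is a fixed function $\hat X:S_n\to\mathbb T^A$ with the following property. For every tame $\Psi$, with probability at least $1-e^{-\lambda}$ over the scores generating $\mathcal K\Psi$, there are $y_1,\dots,y_{m-1}\in\mathbb T$ such that, in every coordinate,*

$$\hat X=X+\sum_jy_jv_j+O(1/\lambda).$$

*Proof.* Let $G(t)$ be the expected number of ruler scores above $t$. On $[\frac14,\frac34]$ we have $n_0/5\le|G'|\le n_0$ and $|G''|\le n_0$. Let $N_a$ be the number of ruler items ranked above probe $a$. Put

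$$\hat Z_a=G^{-1}(N_a),\qquad \hat X_a=\omega_a(\hat Z_a-z_a)\bmod1,$$

with an arbitrary value if the inverse is undefined.

Condition on the probe scores. By (3), we may assume that they lie in their sites. Let $\beta_a=(N_a-G(Z_a))/n_0$. The count $N_a$ is binomial with mean at most $n_0$. For $a\ne b$, the count $|N_a-N_b|$ is binomial with mean at most $n_0|Z_a-Z_b|$, and $n_0|Z_a-Z_b|\ge n_0d_0\ge\lambda$. By Bernstein's inequality, each of the bounds

$$|\beta_a|\le C\sqrt{\lambda/n_0},\qquad|\beta_a-\beta_b|\le C\sqrt{\lambda|Z_a-Z_b|/n_0}$$

fails with probability at most $e^{-3\lambda}$. The total failure probability is at most $(M^2+1)e^{-3\lambda}\le e^{-\lambda}$.

The error $\Delta_a=\hat Z_a-Z_a$ equals $F(Z_a,\beta_a)$, where $F(t,\beta)=G^{-1}(G(t)+n_0\beta)-t$. In the relevant range, $|\partial_\beta F|\le5$ and $|\partial_tF|\le C|\beta|$. Hence

$$|\Delta_a-\Delta_b|\le C\sqrt{\lambda|Z_a-Z_b|/n_0}.$$

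Set $y_j=\theta_j\Delta_{(j,2)}$. If $v_{j,a}\ne0$, then $a\in B_j$. By (1) and the identity $\theta_j^2d_{h(j)}=n_0/R$,

$$|\theta_j\Delta_a-y_j|\le C\sqrt{\lambda/R}=C/\lambda.$$

Finally, $\hat X_a-X_a=\sum_jv_{j,a}\theta_j\Delta_a$ modulo $1$, and $\sum_j|v_{j,a}|\le2$. ∎

## Appendix C: Proof of Theorem 1

### C.1 A Simulation Theorem

For $s\in\{0,1\}^m$ and $c\in\{0,1\}^{[m]\times\{0,1\}}$, let $\chi_s(c)=\sum_jc_{j,s_j}\bmod2$. Let $Q_{s,\beta}$ be the law under which $\chi_s(c)\sim\mathrm{Bernoulli}(\beta)$ and $c$ is uniform given $\chi_s(c)$.

**Theorem 4.** *Let $\lambda\ge\max(D,\lambda_0)$ and $n\ge2\lambda^{48D+18}$. There are a vector $u\in\mathbb R^n$, a randomized map $\mathrm{Enc}$ from bit arrays to $S_n$ computable in time $\mathrm{poly}(n)$, and a map $\mathrm{Dec}$ in the opposite direction, with the following property.*

*For all $s\in\{0,1\}^m$ and $\beta\in[0,1]$ there is a RUM $P_{s,\beta}$ with utilities $u$ and i.i.d. noise within total variation distance $2/n_0$ of $\mathcal N(0,1)$, such that:*

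*(i) $d_{TV}(\mathrm{Enc}(Q_{s,\beta}),P_{s,\beta})\le e^{-\lambda}$.*

*(ii) For $\phi\sim P_{s,\beta}$, the probability that $\chi_{s'}(\mathrm{Dec}(\phi))=1$ is within $1/\lambda$ of $\beta$ if $s'=s$, and within $1/\lambda$ of $\frac12$ otherwise.*

*(iii) On any set of fewer than $m$ items, the marginals of any two of these RUMs are within total variation distance $2e^{-\lambda}$.*

*Proof.* We use the flat ruler. We first allow item-specific noise and then remove this freedom.

**Step 1: Independent scores that simulate a parity.** Let $\tilde c$ have independent coordinates as follows:

- $\tilde c_{j,1-s_j}$ is uniform for every $j$;
- $\tilde c_{m,s_m}\sim\mathrm{Bernoulli}(\beta)$;
- all other coordinates, including the $\tilde c_{j,2}$, are zero.

Let $\Psi$ be the density of $\frac12\tilde c+w$, with independent $w_a\sim g$. It is a product density, and each factor is a convex combination of $g(x)$ and $g(x+\frac12)$. The normalizing constant of $g$ is $\binom{2L}{L}4^{-L}\ge1/(2L+1)$. So each factor is an even trigonometric polynomial of degree at most $L$, bounded by $2L+1$ and positive almost everywhere.

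Now $\mathcal A\Psi$ is the law of $\frac12\tilde c+w+\sum_jy_jv_j$. This law is unchanged if each $y_j$ is replaced by $y_j+b_j/2$, for independent uniform bits $b_j$. The replacement has no effect on the coordinates $(j,2)$. On the other coordinates it replaces $\tilde c$ by

$$c_{j,i}=\tilde c_{j,i}+b_j+b_{j-1}\pmod2,\qquad b_0=b_m=0.\tag{6}$$

The vector $(b_j+b_{j-1})_{j\in[m]}$ is uniform among vectors of even weight. Hence $c\sim Q_{s,\beta}$, independently of $(w,y)$. Thus Algorithm 1, run on $Q_{s,\beta}$, has output law exactly $\mathcal K\mathcal A\Psi$. By Lemma 2, this is within $e^{-2\lambda}$ of the RUM $\mathcal K\Psi$.

**Step 2: Decoding.** Except with probability $M(2L+1)\cos^{2L}(\pi/100)\le e^{-\lambda}$, every $w_a$ is within $1/100$ of zero. By Lemma 3, with probability at least $1-2e^{-\lambda}$ under $\mathcal K\Psi$, there is $y$ such that $\hat X$ is within $1/50$ of $\frac12\tilde c+\sum_jy_jv_j$ in every coordinate.

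Choose $\hat y_j\in\mathbb T$ with $2\hat y_j=\hat X_{j,2}$, and put $\hat y_0=\hat y_m=0$. On the event above, $\hat y_j$ is within $1/100$ of $y_j+b_j/2$ for some bit $b_j$. For $i\in\{0,1\}$, define $\mathrm{Dec}(\phi)_{j,i}$ to be $0$ or $1$ according as

$$\hat X_{j,i}-\hat y_j+\hat y_{j-1}$$

is closer to $0$ or to $\frac12$. The error before rounding is at most $1/25$, so the result has the form (6). Therefore $\chi_{s'}(\mathrm{Dec}(\phi))=\chi_{s'}(\tilde c)$ for every $s'$. This bit is $\mathrm{Bernoulli}(\beta)$ if $s'=s$ and uniform otherwise.

**Step 3: A common noise law.** In the model $\mathcal K\Psi$, let $\mu_a$ be the law of $Z_a$ conditioned on $Z_a\in I_a$. It is symmetric about $z_a$, and its density is positive almost everywhere on $I_a$. Let $P^\circ$ be the RUM with these probe laws. By (3), $d_{TV}(P^\circ,\mathcal K\Psi)\le e^{-3\lambda}$.

The sites and the gaps around them divide $[0,1]$ into $K=2M+1$ intervals $J_1<\dots<J_K$. Put

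$$p_i=3n_0(i+2Ki^2),\qquad i\in[K].$$

The sum $p_i+p_l$ determines $i+l$ and $i^2+l^2$, hence the multiset $\{i,l\}$. Distinct sums differ by at least $3n_0$.

Let $\nu$ be $\mathcal N(0,1)$ conditioned on $[-n_0,n_0]$. Define a strictly increasing map $V$ that sends $J_i$ onto $p_i+[-n_0,n_0]$, up to endpoints. On a gap, $V$ is affine. On a site $J_i=I_a$, it is the quantile map carrying $\mu_a$ to the translate of $\nu$ by $p_i$.

Let $U$ be uniform on $[0,1]$. Given $U\in J_i$, the variable $V(U)-p_i$ is symmetric, because $\mu_a$ and $\nu$ are. It has a density, because $\mu_a$ has the same null sets as Lebesgue measure on $I_a$. On a gap, both facts are immediate.

Let $\Lambda=p_K$, and define the common noise law by

$$\varepsilon\sim\nu\ \text{ with probability }1-1/n_0,\qquad \varepsilon=\Lambda+V(U)\ \text{ with probability }1/n_0.$$

Call the second outcome *rare*. This law has a density and is within $2/n_0$ of $\mathcal N(0,1)$.

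Give the probe with site $J_i$ utility $p_i$, and give each ruler item utility $-\Lambda$. This accounts for $n_0^2+M\le n$ items. Give the remaining items utilities $-10\Lambda,-20\Lambda,\dots$, so that they always come last, in a fixed order. This defines $P_{s,\beta}$. Only $V$ depends on $(s,\beta)$.

**Step 4: The rare outcomes reveal nothing further.** A ruler item has score $V(U)$ with probability $1/n_0$. Otherwise it lies below the range of $V$, in uniformly random order among such items. A probe without rare noise has the law of $V(Z_a)$ with $Z_a\sim\mu_a$. Since $V$ is increasing, all these items are ranked as under $P^\circ$.

A probe with rare noise lies above all of them. If its site is $J_i$ and its variable $U$ falls in $J_l$, its score is $\Lambda+p_i+p_l$ plus a symmetric continuous offset in $[-n_0,n_0]$. Such probes are therefore sorted by $p_i+p_l$. A given sum is shared by at most two probes, those with sites $J_i$ and $J_l$. Their offsets are independent and symmetric, so each precedes the other with probability exactly $\frac12$.

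Consequently $P_{s,\beta}$ is obtained from $P^\circ$ by the following operation, which does not depend on $(s,\beta)$.

1. Mark each probe independently with probability $1/n_0$.
2. For each marked probe, with site $J_i$, draw $l\in[K]$ with probability $|J_l|$.
3. Move the marked probes to the top, sorted by $p_i+p_l$, with ties broken by fair coins.
4. Append the remaining $n-n_0^2-M$ items at the bottom.

Let $\mathrm{Enc}$ be Algorithm 1 followed by this operation. All sampling is from explicit one-dimensional laws, and $\mathrm{poly}(n)$ bits of precision reproduce the output law to within $e^{-2\lambda}$. The total error is at most $2e^{-2\lambda}+e^{-3\lambda}\le e^{-\lambda}$, which proves (i).

Let $\mathrm{Dec}$ ignore the appended items. Some probe is marked with probability at most $M/n_0$. Step 2 then gives (ii), since $M/n_0+2e^{-\lambda}+e^{-3\lambda}\le1/\lambda$.

For (iii), consider $\mathrm{Enc}$ at infinite precision, for which (i) also holds. The law of the relative order of a set of items depends on $c$ only through the bits indexed by those items. Any $m-1$ bits are uniform under every $Q_{s,\beta}$. Now apply (i) twice. ∎

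### C.2 Concluding Proof of Theorem 1

**Parameters.** Put $\lambda=\lceil\log(nN)\rceil$, and let $C_0$ be a large constant, which may depend on Assumption 1. If $\log n<C_0\log\lambda$, the claimed lower bound is at most a constant and follows from $T\ge n$.

Otherwise, let $D$ be the largest integer with $2\lambda^{48D+18}\le n$. Then

$$\frac{\log n}{100\log\lambda}\le D\le\lambda,\qquad m=2^D\ge n^{c_1/\log\lambda}\tag{7}$$

for an absolute constant $c_1>0$. Also $m\ge2^{C_0/100}$, so $m$ is as large as we wish. By maximality, $n<2\lambda^{48D+66}\le n_0^4/16$. Hence the models of Theorem 4 are near-Gaussian.

**Classification.** Let $P_0=P_{s,0.01}$ and $P_1=P_{s,0.99}$. By Theorem 4(ii),

$$d_{TV}(P_0,P_1)\ge0.98-2/\lambda\ge0.97.$$

Given a pair $(r,\ell)\in\mathbb F_2^m\times\mathbb F_2$ and a label $b$, choose $(c_{j,0})_j$ uniformly subject to $\sum_jc_{j,0}=\ell+b$. Set $c_{j,1}=c_{j,0}+r_j$. Then

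$$\chi_s(c)=\ell+\langle r,s\rangle+b.$$

The array $c$ is uniform on a fiber of a surjective affine map $c\mapsto(r,\ell)$. So for an LPN sample, $c\sim Q_{s,0.01}$ when $b=0$ and $c\sim Q_{s,0.99}$ when $b=1$. For a uniform pair, $c$ is uniform whatever $b$ is.

Apply this map and $\mathrm{Enc}$ to $2N+1$ pairs. This produces $N$ rankings with each label and one test ranking with a uniform label. Run the classifier, and accept if it is right.

On LPN samples, Theorem 4(i) shows that we accept with probability at least

$$0.51-(2N+1)e^{-\lambda}\ge0.51-3/n.$$

On uniform pairs, we accept with probability exactly $\frac12$. The distinguisher has size at most $T^C$, so Assumption 1 gives $T^C\ge2^{m^\alpha}$. Thus $\log T\ge m^{\alpha/2}$, and (7) gives the claim.

**Density Estimation.** Estimate $P_0$ and $P_1$ separately, and answer $1$ on the set $S=\{\hat P_1>\hat P_0\}$. With probability at least $0.81$, both estimates are accurate. In that case

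$$P_1(S)-P_0(S)\ge d_{TV}(\hat P_0,\hat P_1)-0.2\ge0.57.$$

The classifier is right with probability at least $0.81\cdot0.785>0.51$, and its running time is polynomial in $T$. The preceding argument applies. ∎

## Appendix D: Proof of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Put $\lambda=\lceil\log(n/\tau)\rceil$. If $\log n<C_0\log\lambda$, then $1/\tau\ge n$ for large $n$, while the claimed bound is at most a constant. Otherwise choose $D$ as in Appendix C.2, and consider the models $P_{s,0}$.

For a query $\varphi$, let $\bar\varphi(c)=\mathbb E\,\varphi(\mathrm{Enc}(c))$. Answer with the mean of $\bar\varphi$ under the uniform law. The density of $Q_{s,0}$ relative to that law is $1+(-1)^{\chi_s}$. By Theorem 4(i), the error of this answer under $P_{s,0}$ is at most

$$\big|\mathbb E_{\mathrm{unif}}[\bar\varphi\,(-1)^{\chi_s}]\big|+2e^{-\lambda},$$

and $2e^{-\lambda}\le\tau/2$. The characters $(-1)^{\chi_s}$ are orthonormal. By Parseval's identity, the answer is valid for all but $4/\tau^2$ values of $s$.

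Let the oracle give this answer whenever it is valid, and fix the algorithm's random coins. All but $4q/\tau^2$ values of $s$ then lead to the same transcript and the same output. By Theorem 4(ii), distinct models $P_{s,0}$ are at distance at least $\frac12-2/\lambda>0.2$. So that output is accurate for at most one $s$.

Averaging over $s$ and the coins gives $0.9\le(4q/\tau^2+1)2^{-m}$. Thus $q/\tau^2\ge2^m/6$, and (7) completes the proof. ∎

*Proof of Corollary 1.* The first claim follows by substitution. For the second, $T\ge nN$ gives

$$\log\log T\ \ge\ \frac{c_0\log n}{\log\log(nN)}\ \ge\ \frac{c_0\log n}{\log\log T}.$$

For statistical queries with $\tau\le1/n$, the same argument applies because $q/\tau^2\ge n/\tau$. If $\tau>1/n$, Theorem 2 already gives a larger bound. ∎

## Appendix E: Proof of Theorem 3

Use the Gaussian ruler, take $\lambda=m^2$, and let $D\to\infty$. Then $n=n_0+M=2^{\Theta(D^2)}$, so $m=\exp(\Theta(\sqrt{\log n}))$.

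Let $\Psi_s$ be the product density whose coordinates $(j,s_j)$ have law $\mathcal N(0,m^{-2})$ modulo $1$, and whose other coordinates are uniform. It is tame. Put $P_s=\mathcal K\Psi_s$. Since $P_*=\mathcal K\rho$, (2) shows that $P_*$ is within $e^{-3\lambda}$ of $\mathcal K1$, the law obtained from uniform phases.

**Statistical Distance.** Sum the conclusion of Lemma 3 over the coordinates $(j,s_j)$. The $y_j$ cancel, leaving

$$\sum_j\hat X_{j,s_j}=\sum_jX_{j,s_j}+O(1/m).$$

The sum on the right is $\mathcal N(0,1/m)$ modulo $1$ under $\Psi_s$, and it is uniform under uniform phases. So the left side lies within $m^{-1/4}$ of zero with probability $1-o(1)$ under $P_s$, and with probability $o(1)$ under $P_*$.

**Indistinguishability.** Each nonuniform factor of $\Psi_s$ has Fourier coefficients $e^{-2\pi^2l^2/m^2}$, $l\in\mathbb Z$. Truncation at degree $L=m^4$ changes such a factor by at most $e^{-m^6}$ pointwise. It therefore changes $\Psi_s$ by at most $e^{-3\lambda}$ in $L^1$. Since $\mathcal K$ and $\mathcal A$ are contractions, Lemma 2 gives

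$$d_{TV}(P_s,\mathcal K\mathcal A\Psi_s)\le e^{-2\lambda}.$$

Under $\mathcal A\Psi_s$, the sum $\sum_jx_{j,s_j}$ is $\mathcal N(0,1/m)$ modulo $1$, and $x$ is uniform given this sum. This holds because $(y_j-y_{j-1})_{j\in[m]}$, with $y_0=y_m=0$, is uniform among vectors with sum zero.

Given $(r,\ell)\in\mathbb T^m\times\mathbb T$, choose $(x_{j,0})_j$ uniformly with sum $\ell$. Set $x_{j,1}=x_{j,0}-r_j$, and choose the $x_{j,2}$ uniformly. An LWE sample gives $x\sim\mathcal A\Psi_s$, and a uniform pair gives uniform $x$. Applying $\mathcal K$ at finite precision, we simulate $P_s$ or $P_*$, respectively, with error at most $e^{-\lambda}$ per ranking.

Suppose that a test runs in time $T\le2^{m^{\alpha/2}}$ and has advantage $0.01$. It yields an LWE distinguisher of size $\mathrm{poly}(T,n)\le2^{m^\alpha}$ and advantage at least $0.01-2Te^{-m^2}$. This contradicts Assumption 2 for large $m$. Finally, $2^{m^{\alpha/2}}\ge\exp(\exp(c_0\sqrt{\log n}))$ for small enough $c_0$. ∎

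## Appendix F: Proof of Propositions 1 and 2

*Proof of Proposition 1.* Consider one component and let $B=\lceil n^2/\delta\rceil$. For each item, partition the line into $B$ intervals of probability $1/B$. Choose an interior point of each interval, with all $nB$ points distinct. Replace each score by the point chosen in its interval.

The order of two items can change only if their intervals overlap. Two partitions of the line into $B$ intervals have at most $2B-1$ overlapping pairs, so this has probability at most $2/B$. The whole ranking therefore changes with probability at most $n^2/B\le\delta$.

The new ranking law is determined by the word in $[n]^{nB}$ that lists the owners of the points in order. Rounding the mixture weights as well gives a $2\delta$-cover $\mathcal C$ of all $k$-mixtures, with

$$\log|\mathcal C|=O\big(kn^3\delta^{-1}\log(nk/\delta)\big).$$

Given $O(\delta^{-2}\log|\mathcal C|)$ samples from $P$, the minimum distance estimate over a finite class $\mathcal C$ has error at most $3\min_{P'\in\mathcal C}d_{TV}(P,P')+\delta$ with probability at least $0.9$ (Devroye and Lugosi, 2001, Chapter 6). Rescaling $\delta$ completes the proof. ∎

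*Proof of Proposition 2.* Let $F_{ab}$ be the distribution function of $\varepsilon_b-\varepsilon_a$, so that $\mathbb P(Z_a>Z_b)=F_{ab}(u_a-u_b)$. By Hoeffding's inequality, with probability at least $0.9$ all empirical frequencies $\hat p_{ab}$ are within $\delta/n^2$ of these values.

Since $F_{ab}$ is continuous and nondecreasing, the constraint

$$|F_{ab}(\hat u_a-\hat u_b)-\hat p_{ab}|\le\delta/n^2$$

confines $\hat u_a-\hat u_b$ to a closed interval whose endpoints the oracle provides. These difference constraints are satisfied by $u$, so a shortest-path computation finds a solution $\hat u$.

Couple the models with utilities $u$ and $\hat u$ by using the same noise. They disagree on the pair $(a,b)$ with probability

$$|F_{ab}(u_a-u_b)-F_{ab}(\hat u_a-\hat u_b)|\le2\delta/n^2.$$

By a union bound, their rankings differ with probability at most $\delta$. ∎
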